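# Two-sided local estimates for the convergence rate of progressive iterative approximation with B-splines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Progressive iterative approximation (PIA) converges for every solvable B-spline interpolation problem, but its speed varies greatly with the knots and the parameters. We determine this dependence for continuous B-splines of any degree $d$, assuming only the Schoenberg–Whitney condition. If $\rho$ is the spectral radius of the iteration, then $1-\rho$ equals, up to a factor depending only on $d$, the smallest of certain explicit products of $d$ local length ratios. The same products give the order of the best gap attainable with positive diagonal weights. We also prove $(1-\delta)^d\le\rho\le1-\delta^d$ for a single local mesh ratio $\delta$, and show that both bounds are sharp. For cubic interpolation at the knots, we show that the preconditioner $I+S$ enlarges the gap of PIA by a factor between one and two.

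## 1. Introduction

Geometric iterative methods interpolate data by repeatedly moving the control points of a curve along the current errors. The basic method of this kind is PIA. It converges for every normalized totally positive basis with a nonsingular collocation matrix $B$ [15], and its asymptotic convergence factor is $1-\lambda_{\min}(B)$. This factor can be close to one, which has prompted many accelerated variants, among them a common weight [17] and individual weights [6].

Liu, Qiu and Zhang [16] applied the preconditioner $I+S$, known from the work of Gunawardena, Jain and Snyder [11], to cubic interpolation at the knots. In five of their six examples the spectral radius of PIA lies between $0.66$ and $0.73$. In the remaining one it is $0.9653$, and preconditioning lowers it only to $0.9541$. This raises two questions. Which features of the knots and parameters make the iteration slow? How much of the loss can an inexpensive modification recover?

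Several earlier results bear on these questions. Delgado and Peña [8] proved that the normalized B-basis has the largest minimal collocation eigenvalue among the normalized totally positive bases of a space. Their theorem compares bases and does not give the size of the eigenvalue. Novaković, Singer and Singer [19] estimated the spectral condition number for uniform knots. For general knots, de Boor [2] bounded the norm of the interpolation operator from below by local mesh ratios. Those ratios give no upper bound: Jia [14] showed that interpolation at knot averages is not uniformly bounded in high degrees. Decay estimates for inverses of band matrices and totally positive matrices [5, 9] presuppose a bound on the inverse.

We show that the smallest eigenvalue is determined by local data. For continuous B-splines of degree $d$ and any parameters satisfying the Schoenberg–Whitney condition,
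$$
c_d\min_i\kappa_i\le\lambda_{\min}(B)\le C_d\min_i\kappa_i .
$$
Here $\kappa_i$ is an explicit product of $d$ length ratios, formed from the knots of the $i$-th B-spline and at most $2d+1$ consecutive parameters. The positive constants $c_d,C_d$ do not depend on the number of points or on any mesh ratio. We also obtain the sharp inequalities $\delta^d\le\lambda_{\min}(B)\le1-(1-\delta)^d$, where $\delta$ is a ratio of de Boor's type. We know of no earlier two-sided estimate of either kind for general knots and parameters.

Section 2 recalls the iterations and the classical tools. Section 3 defines the local quantities and proves the estimates. Section 4 applies them to examples, including the setting of [16], and Section 5 concludes.

## 2. Related work

### 2.1. PIA and its weighted variants

Let $d,n\ge1$, and let $t_1\le\dots\le t_{n+d+1}$ be knots of multiplicity at most $d$. Denote by $N_j$ the normalized B-spline of degree $d$ with knots $t_j,\dots,t_{j+d+1}$. Let the parameters $\tau_1<\dots<\tau_n$ satisfy the Schoenberg–Whitney condition
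$$
t_i<\tau_i<t_{i+d+1},\qquad i=1,\dots,n. \tag{1}
$$
We call such a configuration *admissible*, and put $\tau_k=-\infty$ for $k\le0$ and $\tau_k=+\infty$ for $k>n$. Condition (1) is equivalent to the nonsingularity of $B=(N_j(\tau_i))_{i,j=1}^n$.

Given data points $\boldsymbol p$ and a positive diagonal matrix $\Omega=\operatorname{diag}(\omega_i)$, the control points are updated by
$$
\boldsymbol p^{(k+1)}=\boldsymbol p^{(k)}+\Omega\,(\boldsymbol p-B\boldsymbol p^{(k)}). \tag{2}
$$
The choices $\Omega=I$, $\Omega=\omega I$ and $\omega_i=1/B_{ii}$ give PIA, weighted PIA and Jacobi–PIA. The *gap* of an iteration is one minus the spectral radius of its iteration matrix.

**Remark 1.** For a clamped curve that interpolates at both ends, the first and last rows of the collocation matrix are unit vectors. They contribute the eigenvalue $1$ twice, and our results apply to the remaining block.

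### 2.2. Total positivity and blossoms

A matrix is *totally positive* if all its minors are nonnegative. For a square matrix $A$, let $A[W]$ be the principal submatrix with index set $W$, and let $A(i)$ be $A$ with row and column $i$ deleted. Submatrices keep the original indices. Put $J=\operatorname{diag}(1,-1,1,\dots)$ and
$$
R_i(A)=\frac{\det A}{\det A(i)} .
$$
For nonsingular $A$, this is $1/(A^{-1})_{ii}$.

**Lemma 1** ([10]). *Every totally positive matrix is a limit of matrices whose minors are all positive. If $A$ is nonsingular and totally positive, then its eigenvalues and principal minors are positive, the matrix $|A^{-1}|=JA^{-1}J$ is totally positive, and*
$$
\det A[V\cup W]\,\det A[V\cap W]\le\det A[V]\,\det A[W].
$$

The spectral radius of a nonnegative matrix is at least each diagonal entry. Hence, for $A$ nonsingular and totally positive and $i\in W$,
$$
\lambda_{\min}(A)=\frac1{\rho(|A^{-1}|)}\le R_i(A)\le R_i(A[W])\le A_{ii}. \tag{3}
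$$

**Lemma 2** ([3, 4, 13]). *A B-spline collocation matrix at increasing points is totally positive, and any of its minors is positive exactly when the diagonal entries of that minor are positive. The matrix that maps B-spline coefficients to the coefficients on a refined knot sequence is also totally positive.*

The row sums of $B$ are at most one, so its eigenvalues lie in $(0,1]$. Thus the gap of PIA is $\lambda_{\min}(B)$.

The *blossom* of a polynomial $P$ of degree at most $e$ is the symmetric multiaffine function $\widehat P$ of $e$ variables with $\widehat P(y,\dots,y)=P(y)$. In a spline of degree $e$, the coefficient of the normalized B-spline with knots $s_j,\dots,s_{j+e+1}$ is $\widehat P(s_{j+1},\dots,s_{j+e})$. Here $P$ may be any polynomial piece of the spline inside $(s_j,s_{j+e+1})$; see [20].

## 3. The rate of the geometric iterative method

We write $X\lesssim Y$ if $X\le C\,Y$ with $C$ depending only on the degree. We write $X\asymp Y$ if $X\lesssim Y\lesssim X$.

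### 3.1. Construction of the local quantities

**Definition 1.** For $l<x<r$ and $l\le u\le r$, the *tent* with apex $u$ and feet $l,r$ is
$$
\Lambda(x\mid l,u,r)=\begin{cases}(x-l)/(u-l),&x\le u,\\ (r-x)/(r-u),&x\ge u.\end{cases}
$$
For $1\le i\le n$ and $1\le k\le d$, put
$$
l_{ik}=\max\{\tau_{i+k-d-1},\,t_i\},\qquad r_{ik}=\min\{\tau_{i+k},\,t_{i+d+1}\},
$$
and define
$$
\kappa_i=\prod_{k=1}^d\Lambda(\tau_i\mid l_{ik},\,t_{i+k},\,r_{ik}). \tag{4}
$$

**Definition 2.** For $1\le j\le n+1$, put
$$
\delta_j=\frac{\bigl|(\tau_{j-1},\tau_j)\cap(t_j,t_{j+d})\bigr|}{t_{j+d}-t_j},\qquad \delta=\min_j\delta_j .
$$

By (1), all these numbers are defined and lie in $(0,1]$. They can be computed in $O(nd)$ operations. Like $B$, they depend continuously on the admissible configuration. In proving inequalities between them we may therefore assume that the configuration is *generic*, meaning that the knots are simple and no parameter is a knot.

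### 3.2. The diagonal of the inverse

We shall prove $R_i(B)\asymp\kappa_i$ by induction on the degree. Two lemmas prepare the induction step.

Call a function on a bounded interval *tame* if it is comparable, in the sense of $\asymp$, to a product of at most $d$ nonnegative concave functions.

**Lemma 3.** *The integral of a tame function is comparable to its integral over any subinterval of relative length at least $1/6$.*

*Proof.* Take the interval to be $(0,1)$. A nonnegative concave function satisfies $\varphi(w)\ge\min\{w,1-w\}\sup\varphi$. So on the middle third of the subinterval, each concave factor is at least $1/18$ of its supremum. ∎

**Lemma 4.** *Suppose that $R_i\asymp\kappa_i$ holds for all admissible configurations of degree $e$. Let $K$ be a collocation matrix of degree $e$ with simple knots $s_j$ and admissible parameters $y_j$. Let $y_m$ vary admissibly while the other parameters stay fixed. Then each of $\det K$ and $\det K(i)$, $i\ne m$, is comparable to a product of $e$ fixed tents in $y_m$, times a factor independent of $y_m$.*

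*Proof.* We have $\det K\asymp\kappa_m\det K(m)$, which proves the first assertion. Also $\det K(i)\asymp(\kappa_m/\kappa_i)\det K(m)$. By symmetry assume $i<m$, and put $\alpha=s_m$ and $\beta=s_{i+e+1}$.

If $m-i>e$ or $y_i\le\alpha$, then $\kappa_i$ does not depend on $y_m$. Otherwise the only factor of $\kappa_i$ that depends on $y_m$ is
$$
\frac{\min\{y_m,\beta\}-y_i}{\min\{y_m,\beta\}-\alpha}.
$$
In this case $\kappa_m$ contains a factor $\Lambda(y_m\mid y_i,\beta,r)$. Dividing it by the displayed factor gives
$$
\frac{\beta-\alpha}{\beta-y_i}\,\Lambda(y_m\mid\alpha,\beta,r),
$$
which is again a multiple of a tent. ∎

**Theorem 1.** *For every admissible configuration and every $i$,*
$$
\frac1{(B^{-1})_{ii}}=R_i(B)\asymp\kappa_i .
$$

*Proof.* Assume the configuration is generic and put $x=\tau_i$. Let $g=\sum_jc_jN_j$ be the spline with $c_i=1$ and $g(\tau_k)=0$ for $k\ne i$. Then $g(x)=R_i(B)$.

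First let $d=1$, and by symmetry let $x<t_{i+1}$. On $[t_i,t_{i+1}]$ the function $g$ is linear, and $g(t_{i+1})=1$. If $\tau_{i-1}>t_i$, then $g$ vanishes at $\tau_{i-1}$. Otherwise the first $i-1$ conditions force $c_1=\dots=c_{i-1}=0$, so $g(t_i)=0$. In both cases $g(x)=\kappa_i$.

Now let $d\ge2$, and assume the theorem in degree $d-1$. After reflecting the axis if necessary, one of the following holds:

- (a) $x<t_{i+1}$;
- (b) $t_{i+1}<x<t_{i+d}$ and $x-\tau_{i-1}\le\tau_{i+1}-x$, where infinite values are allowed.

Put $v=t_{i+d}$, so that $x<v$, and write $\bar y=1/|v-y|$. The map $y\mapsto\bar y$ is increasing and convex for $y<v$. Therefore
$$
\bar x-\bar\tau_{i-1}\le\bar\tau_{i+1}-\bar x\qquad\text{in case (b), if }\tau_{i+1}<v. \tag{5}
$$

*Step 1: lowering the degree.* Consider Laguerre's polar derivative with pole $v$,
$$
h(y)=g(y)+\frac{v-y}{d}\,g'(y).
$$
This operation sends $(y-t)_+^d$ to $(v-t)(y-t)_+^{d-1}$, so it removes the knot $v$. Let $s_1<\dots<s_{n+d}$ be the remaining knots. Since $h$ has compact support, it is a combination of the $n$ B-splines $\widetilde N_j$ of degree $d-1$ on these knots. On each polynomial piece, the operation fixes one argument of the blossom at $v$. Hence the coefficient of $\widetilde N_i$ in $h$ is $c_i=1$.

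Let $\mu$ be the measure with density $d\,|v-y|^{-d-1}$. The derivative of $g(y)/|v-y|^d$ is $\pm h(y)$ times this density, with the plus sign for $y<v$. Define
$$
I_k=\begin{cases}(\tau_{k-1},\tau_k),&\tau_k<v,\\ (\tau_k,\tau_{k+1}),&\tau_k>v.\end{cases}
$$
For $k\ne i$ let $I_k^*=I_k$, except that $I^*_{i+1}=(\tau_{i-1},\tau_{i+1})$ if $\tau_{i+1}<v$. Then
$$
\int_{I_i}h\,\mathrm d\mu=\frac{R_i(B)}{(v-x)^d},\qquad \int_{I_k^*}h\,\mathrm d\mu=0\quad(k\ne i).
$$

Regard these as $n$ equations for the coefficients of $h$, and apply Cramer's rule to the $i$-th coefficient. If $\tau_{i+1}<v$, subtract row $i$ from row $i+1$ in the determinant of the system. Multilinearity of determinants then gives
$$
R_i(B)\int_{\prod_{k\ne i}Y_k^*}\det K(i)\,\mathrm d\mu^{n-1}=(v-x)^d\int_{\prod_kY_k}\det K\,\mathrm d\mu^n, \tag{6}
$$
where $K=(\widetilde N_j(y_k))_{k,j}$ and
$$
Y_k=I_k\cap(s_k,s_{k+d}),\qquad Y_k^*=I_k^*\cap(s_k,s_{k+d}).
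$$
We have used Lemma 2 to discard the regions where the determinants vanish.

Each $Y_k$ is nonempty by (1). Indeed, $t_j\le s_j\le t_{j+1}$ for all $j$, while $s_k=t_k$ if $\tau_k<v$ and $s_{k+d}=t_{k+d+1}$ if $\tau_k>v$. Every point of $\prod_kY_k$ is admissible for degree $d-1$.

*Step 2: localizing the integrals.* Use $w=\bar y_m$ as the variable on $Y_m$ or $Y_m^*$. In this variable $\mu$ has density $d\,w^{d-1}$. An affine function of $y_m$, multiplied by $w$, is affine in $w$. A tent is the minimum of two affine functions, so a tent multiplied by $w$ is concave in $w$.

By Lemma 4, both integrands in (6), including the densities, are therefore tame in each variable separately. To apply that lemma to $\det K(i)$, we supply the missing parameter as $y_i=\max\{\tau_{i-1},t_{i+1}\}$. This choice is admissible throughout $\prod_{k\ne i}Y_k^*$.

For $|k-i|<d$, let $Y_k^\circ$ be the middle third of $Y_k$ in the variable $w$. For the other $k$, let $Y_k^\circ=Y_k$. The interval $Y_{i+1}$ has at least half the $w$-length of $Y_{i+1}^*$: the two intervals coincide in case (a) and when $\tau_{i+1}>v$, and otherwise (5) applies.

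We now apply Lemma 3 at most $2d-1$ times to each side of (6). This restricts every variable to $Y_k^\circ$ and changes each side by a factor $\asymp1$. The induction hypothesis gives $\det K\asymp\widetilde\kappa_i\det K(i)$, where $\widetilde\kappa_i$ is the product (4) for $K$.

Write $\Lambda_k$ for the $k$-th factor of $\kappa_i$. In Step 3 we show that
$$
\widetilde\kappa_i\asymp\Lambda_1\cdots\Lambda_{d-1}\qquad\text{on }\textstyle\prod_kY_k^\circ. \tag{7}
$$
Given (7), the integrals of $\det K(i)$ cancel, and
$$
R_i(B)\asymp(v-x)^d\mu(Y_i^\circ)\,\Lambda_1\cdots\Lambda_{d-1}.
$$
Now $Y_i=(l_{id},x)$, and on $Y_i^\circ$ we have
$$
v-x\le v-y_i\le3(v-x). \tag{8}
$$
Consequently
$$
(v-x)^d\mu(Y_i^\circ)\asymp\frac{\bar x-\bar l_{id}}{\bar x}=\frac{x-l_{id}}{v-l_{id}}=\Lambda_d .
$$
So the theorem follows from (7).

*Step 3: proof of (7).* Fix $k$ with $1\le k<d$, and put $u=t_{i+k}$, $l=l_{ik}$ and $r=r_{ik}$. The $k$-th tent of $\widetilde\kappa_i$ has the same apex $u$, and its feet are
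$$
l'=\max\{y_{i+k-d},t_i\},\qquad r'=\min\{y_{i+k},t_{i+d+1}\}.
$$
The two tents equal $\min\{\alpha,\beta\}$ and $\min\{\alpha',\beta'\}$, where
$$
\alpha=\frac{x-l}{u-l},\quad\beta=\frac{r-x}{r-u},\quad\alpha'=\frac{y_i-l'}{u-l'},\quad\beta'=\frac{r'-y_i}{r'-u}.
$$
Moreover $\Lambda_k=\alpha$ if $x<u$, and $\Lambda_k=\beta$ if $u<x$. It is thus enough to show that $\alpha'\asymp\alpha$, that $\beta'\gtrsim\beta$, and that $\beta'\lesssim\beta$ when $u<x$.

For points left of $v$ we have $q-p=(\bar q-\bar p)(v-p)(v-q)$. By (8), ratios formed from such points may be compared after barring all their entries.

*The left feet.* Put $m=i+k-d$ and suppose $m\ge1$. Then $Y_m=(a,b)$ with $a\le l$ and $b\le\min\{u,l_{id}\}$. On the middle thirds,
$$
\bar y_m\le\tfrac13(\bar l+2\bar b),\qquad\bar y_i\ge\tfrac13(\bar x+2\bar l_{id}).
$$
It follows that
$$
\bar u-\bar y_m\ge\tfrac13(\bar u-\bar l),\qquad\bar y_i-\bar y_m\ge\tfrac13(\bar x-\bar l).
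$$
These two inequalities also hold with $t_i$ in place of $y_m$. Hence they hold with $l'$ in place of $y_m$, including when $m\le0$. Together with $l'\ge l$ and $y_i<x$, they give $\alpha'\asymp\alpha$.

*The right feet when $\tau_{i+k}<v$.* Here $r=\tau_{i+k}$ and $r'=y_{i+k}$. Also $Y_{i+k}=(a,r)$ with $a\ge\max\{x,u\}$. Therefore
$$
\tfrac13(\bar r-\bar u)\le\bar r'-\bar u\le\bar r-\bar u,\qquad\bar r'-\bar y_i\ge\tfrac13(\bar r-\bar x),
$$
which gives $\beta'\gtrsim\beta$. If $u<x$, we are in case (b), and (5) gives $\bar x-\bar y_i\le\bar r-\bar x$. Then $\bar r'-\bar y_i\le2(\bar r-\bar x)$, so $\beta'\lesssim\beta$.

*The right feet when $\tau_{i+k}>v$.* If $i+k>n$, then $r'=r$. Otherwise $Y_{i+k}$ begins at $\tau_{i+k}$, and $\bar y_{i+k}\ge\bar\tau_{i+k}/3$. In both cases $0<r-v\le r'-v\le3(r-v)$. With (8), this gives $\beta'\asymp\beta$.

This proves (7) and completes the induction. ∎

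### 3.3. Convergence analysis

To pass from the diagonal of $B^{-1}$ to its spectral radius, we show that the other entries decay after a diagonal scaling. The decay rate does not depend on the conditioning of $B$.

**Lemma 5.** *Let $P$ be totally positive with unit diagonal. Then $P_{ik}\le P_{ij}P_{jk}$ whenever $j$ lies between $i$ and $k$. Moreover, some positive diagonal similarity makes all entries of $P$ at most one.*

*Proof.* The minors of order two give the stated inequality, and also $P_{k,k+1}P_{k+1,k}\le1$. Choose the ratios of consecutive scaling factors so that both of these entries are at most one. The first assertion then bounds all other entries. ∎

**Theorem 2.** *There is $\theta\in(0,1)$, depending only on $d$, with the following property. For every admissible configuration there are positive numbers $\nu_1,\dots,\nu_n$ such that*
$$
\frac{\nu_j}{\nu_i}\,\bigl|(B^{-1})_{ij}\bigr|\le\frac{2\,\theta^{|i-j|}}{R_j(B)}\qquad\text{for all }i,j.
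$$

*Proof.* Put $P_{ij}=|(B^{-1})_{ij}|\,R_j(B)$. This matrix is totally positive with unit diagonal.

Let $|i-j|=d+1$ and $W=\{i-d,\dots,i+d\}\cap\{1,\dots,n\}$. Jacobi's identity for the minors of the inverse and (3) give
$$
1-P_{ij}P_{ji}=\frac{R_i(B)}{R_i(B(j))}\ge\frac{R_i(B)}{R_i(B[W])}.
$$
The matrix $B[W]$ belongs to an admissible configuration with the same $\kappa_i$. By Theorem 1, the last quotient is at least some $\gamma\in(0,\tfrac12]$ depending only on $d$. Put $\sigma=(1-\gamma)^{1/4}$.

Scale $P$ as in Lemma 5. Divide $[1,n]$ into consecutive segments $[p,p+d+1]$ with common endpoints, the last one possibly shorter. For a complete segment, both $P_{p,p+d+1}$ and $P_{p+d+1,p}$ are at most one, and the smaller is at most $\sigma^2$.

Multiply all scaling factors with index greater than $p$ by $\sigma$ or by $\sigma^{-1}$. One of these choices makes both entries at most $\sigma$. The entries with both indices in this segment remain at most $\sigma^{-1}$, and those with both indices in another segment do not change. Do this for every complete segment.

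The interval between any two indices $i,j$ consists of at least $|i-j|/(d+1)-2$ complete segments and at most two shorter pieces. By Lemma 5, the scaled entry $P_{ij}$ is at most $\sigma^{|i-j|/(d+1)-4}$. Since $\sigma^{-4}\le2$, we may take $\theta=\sigma^{1/(d+1)}$. ∎

**Theorem 3.** *For every admissible configuration and every positive diagonal matrix $\Omega$,*
$$
\lambda_{\min}(\Omega B)\asymp\min_i\omega_i\kappa_i .
$$
*In particular, the gap of PIA satisfies*
$$
1-\rho(I-B)\asymp\min_i\kappa_i .
$$

*Proof.* By (3), $\lambda_{\min}(\Omega B)\le\min_i\omega_iR_i(B)$. On the other hand, Theorem 2 bounds the row sums of a diagonal similarity of $|B^{-1}|\Omega^{-1}$. This gives
$$
\frac1{\lambda_{\min}(\Omega B)}\le2\,\frac{1+\theta}{1-\theta}\,\max_j\frac1{\omega_jR_j(B)}.
$$
Now apply Theorem 1. ∎

The next result determines, up to a factor depending on $d$, how much the weights in (2) can achieve.

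**Theorem 4.** *For every admissible configuration,*
$$
\sup_\Omega\bigl(1-\rho(I-\Omega B)\bigr)\asymp\eta:=\min_i\frac{\kappa_i}{B_{ii}},
$$
*where $\Omega$ runs over the positive diagonal matrices. The weights $\omega_i=1/((d+1)B_{ii})$ attain this order.*

*Proof.* If (2) converges, then $\omega_iB_{ii}\le\rho(\Omega B)<2$ for all $i$. The gap is at most $\lambda_{\min}(\Omega B)$, which is $\lesssim\eta$ by Theorem 3.

Each row of $B$ has at most $d+1$ nonzero entries. For the stated weights, Lemma 5 therefore gives $\rho(\Omega B)\le1$. The gap then equals $\lambda_{\min}(\Omega B)\asymp\eta$. ∎

### 3.4. Bounds with best constants

The constants obtained above are not optimized. In terms of the single ratio $\delta$, we can give the best possible bounds. We first need a comparison lemma.

**Lemma 6.** *Let $A$ be totally positive with $m$ columns. Let $A_\xi$ and $A_\zeta$ be the square submatrices given by increasing $m$-tuples $\xi,\zeta$ of row indices. Suppose that*
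$$
\xi_j=\zeta_j,\qquad\xi_k\le\zeta_k\ \ (k<j),\qquad\xi_k\ge\zeta_k\ \ (k>j).
$$
*If $\det A_\xi(j)$ and $\det A_\zeta(j)$ are positive, then $R_j(A_\xi)\ge R_j(A_\zeta)$.*

*Proof.* By Lemma 1 we may assume that all minors of $A$ are positive. Change $\xi$ into $\zeta$ one position at a time, working outward from $j$. All intermediate tuples are increasing. So it suffices to treat tuples that differ in one position $k$, and by symmetry we may take $k<j$.

Let $c$ have $j$-th entry one and be annihilated by the rows $\xi_s$, $s\ne j$. Define $c'$ in the same way from $\zeta$, and put $z=c-c'$. Row $\zeta_k$ takes the same value on $z$ as on $c$. By Cramer's rule, this value has the sign $(-1)^{j-k-1}$.

The vector $z$ has $z_j=0$ and is annihilated by the $m-2$ rows $\xi_s$, $s\ne j,k$. Hence the value of any row on $z$ is a fixed multiple of the determinant formed from that row and those $m-2$ rows, with column $j$ omitted. For the rows $\zeta_k$ and $\xi_j$, the signs of these determinants differ by the factor $(-1)^{j-k-1}$. Thus row $\xi_j$ is positive on $z$, and its value there is $R_j(A_\xi)-R_j(A_\zeta)$. ∎

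**Theorem 5.** *For every admissible configuration,*
$$
\delta^d\le\lambda_{\min}(B)\le1-(1-\delta)^d .
$$
*Equivalently, $(1-\delta)^d\le\rho(I-B)\le1-\delta^d$. Neither bound can be improved for any $d\ge1$ and $\delta\in(0,1)$.*

*Proof.* Assume the configuration is generic. Let $L_j$ be the normalized B-spline of degree $d-1$ with knots $t_j,\dots,t_{j+d}$, and put $M_j=d\,L_j/(t_{j+d}-t_j)$. Then $\int M_j=1$ and $N_j'=M_j-M_{j+1}$. We pass to the derivative, as was done for the Schoenberg operator in [18]. Define
$$
H=\Bigl(\int_{\tau_{i-1}}^{\tau_i}M_j\Bigr)_{i,j=1}^{n+1}.
$$
By Lemma 2 and multilinearity, $H$ is totally positive. Its column sums are one.

Let $(\Delta c)_j=c_j-c_{j-1}$ for $1\le j\le n+1$, with $c_0=c_{n+1}=0$. Then $H\Delta=\Delta B$, and $\Delta$ maps $\mathbb R^n$ bijectively onto the vectors with sum zero. So the eigenvalues of $H$ are those of $B$ together with $1$, and $\lambda_{\min}(H)=\lambda_{\min}(B)$.

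Call an index $k\in\{1,\dots,n\}$ *linking* if $t_{k+1}<\tau_k<t_{k+d}$. If $k$ is not linking, then $H$ is block triangular with a cut between $k$ and $k+1$. For $d=1$ no index is linking. The eigenvalues of $H$ are then $H_{jj}=\delta_j$, and both bounds are equalities. From now on let $d\ge2$.

*The upper bound.* Fix $j$ and normalize $[t_j,t_{j+d}]=[0,1]$. By the theorem of Curry and Schoenberg [7], $M_j$ is the density of $\sum_{k=0}^dz_kt_{j+k}$, where $z$ is uniform on the standard simplex. Given $z_1,\dots,z_{d-1}$, this sum is uniform on an interval of length $\ell=z_0+z_d$. The density of $\ell$ is $d(d-1)\ell(1-\ell)^{d-2}$. Therefore
$$
1-H_{jj}\ge d(d-1)\int_{\delta_j}^1(\ell-\delta_j)(1-\ell)^{d-2}\,\mathrm d\ell=(1-\delta_j)^d .
$$
The upper bound now follows from (3).

*The lower bound.* It suffices to treat a diagonal block $H_0=H[\{p,\dots,q\}]$ in which $p,\dots,q-1$ are linking. Take a nonzero spline
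$$
g=\sum_{j=p}^qc_jM_j=\sum_{j=p}^qa_jL_j
$$
that vanishes at $\tau_p,\dots,\tau_{q-1}$. By Cramer's rule and Lemma 2, the $c_j$ are nonzero and alternate in sign, and $g/c_j\ge0$ on $(\tau_{j-1},\tau_j)$. We claim that
$$
\frac{(H_0c)_j}{c_j}=\frac1{c_j}\int_{\tau_{j-1}}^{\tau_j}g\ \ge\ \delta_j^d . \tag{9}
$$
Given (9), we have
$$
|c|=|H_0^{-1}|\,|H_0c|\ge\delta^d\,|H_0^{-1}|\,|c|.
$$
Hence $\rho(|H_0^{-1}|)\le\delta^{-d}$, which is the lower bound.

To prove (9), fix $j$ and normalize $[t_j,t_{j+d}]=[0,1]$. Put $(l,r)=(\tau_{j-1},\tau_j)\cap(0,1)$. Then $r-l=\delta_j$ and $a_j=d\,c_j$.

Extend the knot sequence by $d$ simple knots on each side. Let $E$ be the set of indices $k$ for which $L_k$ does not vanish identically on $(l,r)$. Moving every knot to the nearest point of $[l,r]$ gives a clamped B-spline basis on $[l,r]$, also indexed by $E$. Let $\beta_k$, $k\in E$, be its coefficient functionals. The change of basis $T=(\beta_k(L_m))_{k,m\in E}$ is nonsingular and totally positive.

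Form a matrix $A$ by applying the following functionals, in order, to $L_p,\dots,L_q$:

1. evaluation at $\tau_p,\dots,\tau_{j-1}$;
2. the functionals $\beta_k$, $k\in E$;
3. evaluation at $\tau_j,\dots,\tau_{q-1}$.

This is a submatrix of the refinement matrix that raises $l$, $r$ and these parameters to multiplicity $d$. So $A$ is totally positive, and Cramer's rule gives $\beta_k(g)/a_j\ge0$ for all $k\in E$.

Let $\xi$ consist of all the evaluation rows and the row $\beta_j$, with positions numbered $p,\dots,q$. Then $R_j(A_\xi)=\beta_j(g)/a_j$. Obtain $\zeta$ from $\xi$ by placing $\beta_k$ in position $k$ for every $k$ in $E_0=E\cap\{p,\dots,q\}$.

The B-splines with indices before $E_0$ vanish to the right of $l$, and those with indices after $E_0$ vanish to the left of $r$. Hence $\det A_\zeta$ is the product of $\det T[E_0]$ and two collocation minors, possibly empty. These minors are positive by Lemma 2, and the same two factors occur in $\det A_\zeta(j)$. By Lemma 6 and (3),
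$$
\frac{\beta_j(g)}{a_j}\ge R_j(A_\zeta)=R_j(T[E_0])\ge\frac1{(T^{-1})_{jj}}. \tag{10}
$$

It remains to estimate $(T^{-1})_{jj}$. Among $t_{j+1},\dots,t_{j+d-1}$, let $m_-$ lie in $[0,l]$ and $m_+$ in $[r,1]$. Call these the outer knots. In the blossom $\widehat P(t_{j+1},\dots,t_{j+d-1})$, write each outer knot as an affine combination of $l$ and $r$, and expand. Each resulting blossom value is one of the $\beta_k$. It is $\beta_j$ exactly when $r$ occurs $m_+$ times. Thus $\delta_j^{m_-+m_+}(T^{-1})_{jj}$ is the coefficient of $z^{m_+}$ in
$$
\prod_{t\ \text{outer}}\bigl((r-t)+(t-l)z\bigr).
$$
For a left outer knot, $|r-t|\le r$ and $|t-l|\le l$. For a right outer knot, $|r-t|\le1-r$ and $|t-l|\le1-l$. The coefficient is therefore at most
$$
\sum_s\binom{m_-}{s}(1-r)^sr^{m_--s}\cdot\binom{m_+}{s}l^s(1-l)^{m_+-s}.
$$
This sum is the probability that two independent binomial variables are equal, so it is at most one.

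By (10), $\beta_j(g)/a_j\ge\delta_j^{d-1}$. The $j$-th clamped B-spline has support $[l,r]$ and integral $\delta_j/d$, and the other coefficients of $g/a_j$ on $[l,r]$ are nonnegative. Hence $\int_l^rg/c_j\ge\delta_j^d$, which proves (9).

*Sharpness.* Take $n=1$ and $\tau_1=x\in(0,1)$. For the knots $0,1,\dots,1,2$, with $1$ repeated $d$ times, we have $\delta=x$ and $B=x^d$. For the knots $0,\dots,0,1,b$, with $0$ repeated $d$ times, we have $\delta=x$ when $b$ is large. In this case $B=\int_0^x(M_1-M_2)\to1-(1-x)^d$ as $b\to\infty$. ∎

It follows that, for a fixed degree, the spectral radius of PIA stays away from one on a family of admissible configurations if and only if $\delta$ stays away from zero.

**Remark 2.** These results concern the asymptotic convergence factor. They do not bound the transient error in the maximum norm. Indeed, knot averages have $\delta\ge1/d$, yet Jia's examples [14] show that $\|B^{-1}\|_\infty$ is unbounded over such configurations in high degrees. The same examples show that the scaling in Theorem 2 cannot be omitted in general.

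## 4. Examples

We begin with the setting of [16]. Let $x_1<\dots<x_m$, $m\ge3$, serve as both knots and parameters of a clamped cubic curve. Put $h_j=x_{j+1}-x_j$ and $h_0=h_m=0$. As in Remark 1, we delete the two unit rows and the corresponding columns. The remaining matrix $B$ has knots $x_1,x_1,x_2,\dots,x_{m-1},x_m,x_m$ and parameters $x_2,\dots,x_{m-1}$. Indexing $\kappa_i$ and $B_{ii}$ by the parameter $x_i$, we find
$$
\delta=\min_{1\le j<m}\frac{h_j}{h_{j-1}+h_j+h_{j+1}},\qquad\kappa_i=\frac{h_{i-1}h_i}{(h_{i-1}+h_i)^2}.
$$
Write $B=D+L+U$ for the splitting into diagonal, subdiagonal and superdiagonal parts. The preconditioner of [16] is $Q=I+S$ with $S=-U$.

**Theorem 6.** *In this cubic setting, $\lambda=\lambda_{\min}(B)$ satisfies*
$$
\delta\le\lambda\le3\delta,\qquad\lambda\le1-\rho(I-QB)\le2\lambda .
$$

*Proof.* Theorem 5 gives $\lambda\le3\delta$. For the lower bound, let
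$$
g(y)=(-1)^j(y-x_j)(x_{j+1}-y)/h_j\qquad\text{on }[x_j,x_{j+1}].
$$
This is a $C^1$ quadratic spline on $[x_1,x_m]$ that vanishes at both ends. In the notation of the previous proof,
$$
c_j=(-1)^j\,\frac{h_j(h_{j-1}+h_j+h_{j+1})}6,\qquad(Hc)_j=(-1)^j\,\frac{h_j^2}6 .
$$
The argument following (9) gives $\lambda\ge\delta$.

Let $z>0$ be a Perron vector of $|B^{-1}|$. Then $(D-L-U)z=\lambda z$, and hence $0\le Uz\le Dz\le z$. The matrix
$$
C=J(I-QB)J=(I-D)+L+U(I-D)+UL+U^2
$$
is nonnegative, and $Cz=z-\lambda(I+U)z$. Thus $(1-2\lambda)z\le Cz\le(1-\lambda)z$, which gives the bounds on $\rho(I-QB)$. ∎

So $I+S$ never increases the spectral radius of PIA, but it can at most double the gap. This agrees with the slow example of [16], where the gap grows from $0.0347$ to $0.0459$.

**Example 1 (two causes of slow convergence).** In the cubic setting $B$ is tridiagonal, so the spectrum of the Jacobi matrix is real and symmetric about zero. By Theorem 3, the gap of Jacobi–PIA is $\asymp\eta$. Young's theory [1, 12] then gives gaps $\asymp\eta$ for the Gauss–Seidel variant and $\asymp\sqrt\eta$ for the optimally relaxed SOR variant. Here
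$$
B_{ii}=\frac1{h_{i-1}+h_i}\left(\frac{h_i(h_{i-2}+h_{i-1})}{h_{i-2}+h_{i-1}+h_i}+\frac{h_{i-1}(h_i+h_{i+1})}{h_{i-1}+h_i+h_{i+1}}\right).
$$
Consider two meshes with a small parameter $\varepsilon$, in which the irregularity lies away from the ends. The orders of the gaps are as follows.

| Spacings $h_j$ | PIA | PIA with $I+S$ | Jacobi–PIA, or best positive weights | Optimal SOR |
|---|---|---|---|---|
| $\dots,1,1,\varepsilon,\varepsilon,\dots$ | $\varepsilon$ | $\varepsilon$ | $1$ | $1$ |
| $\dots,1,1,\varepsilon,1,1,\dots$ | $\varepsilon$ | $\varepsilon$ | $\varepsilon$ | $\sqrt\varepsilon$ |

Diagonal weights remove the slowdown caused by a change of spacing. No positive diagonal weights remove the slowdown caused by an isolated short interval.

**Example 2 (higher odd degrees).** Let $d=2e-1$, let the knots be simple, and take $\tau_i=t_{i+e}$. For $e\le i\le n-e+1$, formula (4) becomes
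$$
\kappa_i=\prod_{k=1}^{e-1}\frac{(\tau_{i+k}-\tau_i)(\tau_i-\tau_{i+k-e})}{(\tau_{i+k}-\tau_{i+k-e})^2}.
$$
Take quintic splines with unit spacing. One short interval of length $\varepsilon$, away from the ends, gives PIA a gap of order $\varepsilon$. Two adjacent short intervals give a gap of order $\varepsilon^2$. In both cases $\delta\asymp\varepsilon$, so Theorem 3 distinguishes configurations that the single ratio $\delta$ does not.

## 5. Conclusions

For continuous B-splines and any parameters satisfying the Schoenberg–Whitney condition, the gap of PIA is comparable to $\min_i\kappa_i$. The best gap under positive diagonal weighting is comparable to $\min_i\kappa_i/B_{ii}$. The constants depend only on the degree, and both quantities can be evaluated before iterating, in time linear in the number of points. The ratio $\delta$ gives two-sided bounds with best possible constants. We have not determined how the best constants in Theorem 3 grow with the degree.
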